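# Can a Fast Power Cap Lock a Fleet? Macroscopic Phase-Locking of Two-Level Training Jobs at Arbitrarily Short Dead Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In Le Roux Tardif's model, $N$ training jobs alternate between computation and communication, and a shared power cap slows computation according to the load a dead time $\tau$ earlier. When $\tau$ is small relative to the period $T$, the averaged coupling is repulsive at every low harmonic. This suggests that a fast cap cannot sustain a large swing. We ask how large a swing it can hold in the unaveraged model, for jobs of equal power contrast.

We study *locks*: periodic states in which each job completes one iteration per period and no two switches are exactly $\tau$ apart. For the linear throttle and every $0<\tau\le T/6$, tuned fleets of three job types have locally attracting locks whose swing is a fraction of $N$ arbitrarily close to $1/3$. Their contraction rates do not depend on $\tau$.

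We then find two sharp constants for attracting locks in which every job has an in-phase replica. If the communication times differ by at most $2\tau$, the load variance is at most $8N^2\tau/T$, whereas any larger multiple of $\tau$ allows variance of order $N^2$. The swing sustained for a dead time never exceeds $N/2$, and weak linear throttles approach this value at all sufficiently short delays. For a fixed linear throttle and fixed $\tau/T$, both bounds extend to all stable locks up to lower-order terms in $N$. If a small share of the jobs may have several compute phases per iteration, the swing under weak linear throttling can approach $N$.

## 1. Introduction

**The phenomenon.** A training job draws high power while it computes and low power while it communicates. Le Roux Tardif [1] observed that a shared cap couples these cycles, because it slows whichever jobs are computing when the measured load is high. He derived a sign law: harmonic $m$ of the averaged coupling is repulsive when $\sin(2\pi m\tau/T)>0$. For a fast cap, the first attractive harmonic has $m>T/(2\tau)$, and its amplitude is only $O(N\tau/T)$ even if it locks completely. He concluded that fast capping produces no fleet-wide synchronization at accessible modes, and that diversity of rates adds protection.

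**From the onset to the size of the swing.** The sign law describes how a nearly homogeneous fleet leaves incoherence. It does not list the states that the cap can maintain once a launch or a disturbance has produced them. We therefore ask: *as the dead time tends to zero, how large can the swing of a stable locked fleet remain?* The natural guess is that it vanishes. We show that it can be half of the fleet's full range, and that differences between the jobs are what make this possible.

**The mechanism is a handover.** A group of identical jobs tightens if the cap reads a higher load when the group starts computing than when it stops. The group's own load is read only at the stop, so an isolated group disperses. Suppose, however, that a larger group stops at about the time it starts. Because of the dead time, the cap still reads the larger group, and the smaller one tightens. One group can hold two smaller groups in this way. Together those two can outweigh it and hold it in turn. The argument uses only the order of events, so it works at every short dead time.

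**Contributions.** All results are proved for finite $N$ and without averaging, for the locks defined in §3.2.

1. **Locking at every short delay.** Three tuned job types suffice for a locally attracting lock with swing approaching $N/3$, under a linear throttle of any strength (Proposition 1).
2. **A sharp heterogeneity threshold.** For attracting locks in which each job has an in-phase replica, variance of order $N^2$ can survive as $\tau/T\to0$ exactly when the permitted spread of communication times is a multiple of $\tau$ greater than $2$ (Proposition 2, Corollary 1).
3. **A sharp ceiling.** For the same locks, the sustained swing is at most $N/2$ (Proposition 3). For the linear throttle, both upper bounds also hold without replicas, with lower-order error terms.
4. **Prescribed waveforms.** Under weak linear throttling and at all sufficiently short delays, attracting locks approximate every continuous normalized profile with minimum $0$ and total variation at most $1$. The constant becomes $2$ if a small share of the jobs is multi-pulse (Proposition 4).

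**Scope.** The fleets we construct are tuned, and their attraction is local. We do not claim that a randomly launched fleet reaches these states. The upper bounds do not cover aperiodic attractors or locking at other frequency ratios.

**Outline.** Section 2 states two matrix results. Section 3 sets up the model and the stability criteria, and Section 4 gives the results. Sections 5–8 contain related work, an example and discussion. The proofs are in the appendices.

## 2. Preliminaries

### 2.1 Nearly Hermitian matrices

Let $H$ be Hermitian and let $E$ be any matrix of the same size. Kahan's theorem [11] states that the eigenvalues $h_i$ of $H$ and $\lambda_i$ of $H+E$ can be paired so that
$$\sum_i|\lambda_i-h_i|^2\le 2\|E\|_F^2, \tag{1}$$
where $\|\cdot\|_F$ is the Frobenius norm.

### 2.2 Perturbation of a projection

Let $\mathcal M(\varepsilon)$ be an analytic matrix family such that $\Pi=\mathcal M(0)$ is a projection. For small $\varepsilon$, $\mathcal M(\varepsilon)$ is similar to a block-diagonal matrix with blocks
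$$\mathrm{Id}+\varepsilon\,\Pi\mathcal M'(0)|_{\operatorname{ran}\Pi}+O(\varepsilon^2)\qquad\text{and}\qquad O(\varepsilon) \tag{2}$$
[12, Ch. II]. The errors are locally uniform in any further analytic parameters.

## 3. From training jobs to timetables

### 3.1 Standing assumptions and notation

**Assumption 1 (Two-level jobs).** Job $j$ alternates a compute phase requiring work $a_j>0$ with a communication phase lasting $b_j>0$. All jobs have the same power contrast. Aggregate power is therefore an affine function of the number $n(t)$ of computing jobs, which we take to be right-continuous. Several compute phases per iteration are allowed only in Lemma 1 and Proposition 4(b).

**Assumption 2 (Pure dead time).** Computing jobs work at the common speed
$$v(t)=V\big(n(t-\tau)\big),\qquad \tau>0, \tag{3}$$
where $V$ is positive and nonincreasing.

This is the unaveraged model of [1] with a common throttling sensitivity and no complete stalls. The *linear throttle* is $V(n)=1-\varepsilon n/N$ with $0<\varepsilon<1$. It is the always-binding response of [1] after a rescaling of work. The *proportional cap*, used in [2], is $V(n)=\min\{1,n_{\rm cap}/n\}$.

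### 3.2 Locks and their swing

An *edge* is a time at which a job starts or ends a compute phase. Its *echo* is the time $\tau$ later. The speed changes only at echoes.

A *lock* is a solution of period $T>\tau$ in which each job completes one iteration per period and no edge coincides with an echo. We write $[s_j,e_j)$ for the compute phase of job $j$. A *cluster lock* is a lock in which every job shares its parameters and edges with at least one other job. The number of clusters is unrestricted.

The state of the system is the progress of all jobs during the last $\tau$ units of time, with the uniform topology. A lock is *stable* if solutions starting near it stay near its time translates. It is *attracting* if they also converge to a translate.

We measure a lock by the time variance $\operatorname{Var}n$ and by its *sustained swing*
$$S=\max_{J,J'}\Big(\min_J n-\max_{J'}n\Big),$$
where $J,J'$ range over closed intervals of length $\tau$. Thus $S$ ignores spikes shorter than the dead time. The *spread* of a fleet is
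$$\beta=\max_j b_j-\min_j b_j .$$

### 3.3 A sufficient condition for attraction

A *timetable* divides the fleet into cohorts $c$ of sizes $n_c$. It assigns to each cohort a compute window $W_c\subset\mathbb R/T\mathbb Z$, which is an arc $[s,e)$ or, for multi-pulse jobs, a finite union of arcs. We require that each arc be shorter than $T-\tau$, that the cohorts' edges be distinct, and that no edge be an echo. The *margin* $\mu>0$ is the least distance from an edge to another edge or to an echo.

Every timetable is a lock of some fleet. Set $n=\sum_c n_c1_{W_c}$, give each compute arc the work $\int_s^e v\,dt$, and give each gap its length as communication time.

Now displace the jobs' edges, and allow errors $\delta a,\delta b$ in their parameters. As long as the displacements in any three consecutive periods differ by less than $\mu$, the cohorts' edges keep their order relative to each other and to the echoes. Each job then satisfies exactly
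$$\delta s=\delta e^{\rm previous}+\delta b,\qquad
v(e)\,\delta e=v(s)\,\delta s+\sum_{z:\ s<z+\tau<e}\Delta_z\,\bar\delta_z+\delta a. \tag{4}$$
Here $z$ runs over the timetable's edges, $v$ is the timetable's speed, and $\Delta_z$ is the jump of $v$ at $z+\tau$. The number $\bar\delta_z$ is a convex combination of the displacements of the jobs switching at $z$.

To obtain (4), note that these jobs change the speed by increments of one sign with sum $\Delta_z$. Delaying an increment $\Delta$ by $\delta$ changes the integrated work by $-\Delta\delta$.

When each cohort moves rigidly and $\delta a=\delta b=0$, (4) defines a linear map $\mathcal M$ from the edge displacements in one period to those in the next. It fixes constant vectors. Define also
$$r_c=\prod_{\text{arcs }[s,e)\text{ of }W_c}\frac{v(s)}{v(e)}.$$

**Lemma 1 (Attraction and tolerance).** *Suppose that every $r_c<1$, that $1$ is a simple eigenvalue of $\mathcal M$, and that its other eigenvalues lie in the open unit disc. Then the timetable is an exponentially attracting lock.*

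*Moreover, there is $\kappa>0$ with the following property. Displace the edges in one period by at most $\kappa\mu$, and thereafter perturb the parameters of each job by at most $\kappa\mu$, arbitrarily in each iteration. Then the displacements in any three consecutive periods always differ by at most $\mu/2$.*

*The contraction rate per period and $\kappa$ depend only on the speeds and on the cyclic order of edges and echoes.*

The proof is in Appendix A.

### 3.4 A necessary condition for stability

Define the *defect* of a lock by
$$\mathcal E=\sum_{j=1}^N\big(n(e_j-\tau)-n(s_j-\tau)\big)_+ .$$
For an arbitrary lock it can be as large as $N^2$.

**Lemma 2 (Stable locks have small defect).**

1. *Every attracting cluster lock has $\mathcal E=0$.*
2. *Under the linear throttle, every stable lock has $\mathcal E\le C_\varepsilon N^{7/4}$, where $C_\varepsilon$ depends only on $\varepsilon$.*

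The proof is in Appendix B.

## 4. Analysis

### 4.1 Three cohorts lock at every short delay

**Proposition 1.** *Let $0<\tau\le T/6$ and $\tau/2<\theta<\tau$. Let $k<l<2k$ be integers, put $N=2k+l$, and suppose that*
$$V(k)>V(l)>V(2k)>V(k+l)\ge V(k)/3. \tag{5}$$
*Take an outer and an inner cohort $O,I$ of size $k$ and an antiphase cohort $A$ of size $l$, with*
$$W_O=[-\theta,\tfrac T2+\theta),\qquad W_I=[\theta,\tfrac T2-\theta),\qquad W_A=[\tfrac T2,T).$$
*This timetable satisfies the hypotheses of Lemma 1. It is an attracting cluster lock with*
$$\beta=4\theta,\qquad S\ge 2k-l,\qquad \operatorname{Var}n\ge\Big(1-\frac{4\theta}T\Big)\frac{(2k-l)^2}{4}.$$
*Condition (5) holds for every linear throttle, and for every proportional cap with $0<n_{\rm cap}<l$.*

Appendix C computes all the multipliers. They depend only on the four speeds in (5).

As $l/k\downarrow1$, the ratio $(2k-l)/N$ tends to $1/3$. For $\theta=2\tau/3$ the margin is $\tau/3$. With $\varepsilon$ and $l/k$ fixed, the lock therefore tolerates detuning and jitter of order $\tau$ in every job, uniformly in $N$. The members of a cohort need not be exact replicas.

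### 4.2 The critical spread

The spread in Proposition 1 can be any number in $(2\tau,4\tau)$. No choice of cohorts, however many, lowers the endpoint $2\tau$.

**Proposition 2.** *Every lock with $\beta\le2\tau$ satisfies*
$$\operatorname{Var}n\le 8N^2\frac\tau T+2N\sqrt{\mathcal E}.$$
*The last term vanishes for attracting cluster locks. It is $O_\varepsilon(N^{15/8})$ for stable locks under the linear throttle.*

The proof, in Appendix D, shows that a low plateau cannot precede a high plateau by one compute duration. Otherwise the jobs that terminate one of the two plateaus would disperse.

**Corollary 1 (Sharp threshold).** *Fix a linear throttle and $\lambda\ge0$. Take the supremum of $N^{-2}\operatorname{Var}n$ over all $N$ and all attracting cluster locks with $\beta\le\lambda\tau$ and a given ratio $\tau/T$. As $\tau/T\to0$, this supremum tends to $0$ if $\lambda\le2$, and has lower limit at least $1/36$ if $\lambda>2$.*

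### 4.3 The ceiling

**Proposition 3.** *Every lock satisfies*
$$S\le \frac N2+\sqrt{\mathcal E\,T/\tau}.$$
*In particular, $S\le N/2$ for every attracting cluster lock. Under the linear throttle, $S\le N/2+O_\varepsilon\big(N^{7/8}\sqrt{T/\tau}\big)$ for every stable lock.*

When $\mathcal E=0$, the load must cross each level between the two plateaus at least four times per period, and the jobs supply only $2N$ edges. Appendix D gives the full argument.

### 4.4 Which waveforms a fast cap can hold

Write $\operatorname{TV}$ for total variation over one period.

**Proposition 4.** *Let $g$ be continuous and $T$-periodic with $\min g=0$, and let $\eta>0$.*

*(a) If $\operatorname{TV}(g)\le1$, there are $\varepsilon_0,\tau_0,N_0,\rho>0$ with the following property. For every linear throttle with $\varepsilon<\varepsilon_0$, every $0<\tau<\tau_0$ and every $N\ge N_0$, some fleet has an attracting cluster lock of period $T$ with*
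$$\sup_t|n(t)/N-g(t)|<\eta,$$
*in which every compute and communication phase lasts at least $\rho$.*

*(b) The same holds for $\operatorname{TV}(g)\le2$ if three cohorts, containing fewer than $\eta N$ jobs in all, may have several compute phases per iteration.*

Neither $\varepsilon_0$ nor $\rho$ depends on $\tau$. The cap can therefore be arbitrarily fast compared with every phase of every job, at a fixed throttle strength. The construction, in Appendix E, uses a small copy of the three-cohort lock to hold a tree of further cohorts.

Taking $g$ to be a trapezoid of height $1/2$ in (a), or of height $1$ in (b), gives the following.

**Corollary 2 (The ceiling is sharp).** *For every $\eta>0$, all sufficiently weak linear throttles, all sufficiently small $\tau/T$ and all large $N$, there is an attracting cluster lock with $S\ge(\frac12-\eta)N$. If a share $\eta$ of the jobs may be multi-pulse, there is one with $S\ge(1-\eta)N$.*

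## 5. Related work

**Coupled training jobs.** The model and the sign law are from [1]. That paper's reduction assumes a common duty cycle, and our results do not contradict its onset calculations. They show that its conclusion about fast caps fails for the attractors of slightly heterogeneous fleets. Proposition 2 gives a nonlinear version of that conclusion for locks of small spread. The sequel [2] removes the delay and proves, among other things, that two identical jobs are then neutral. Relative phases have also been treated as control variables, both for smoothing [9] and for attacks [10]. In our locks, the cap alone maintains them.

**Cell-cycle feedback.** The closest mathematical antecedent is the model of Young, Fernandez, Buckalew, Moses and Boczko [3], in which identical cells in one arc change the speed of those in an adjacent arc. They proved that isolated clusters are unstable under negative feedback. The idea that clusters must then hold one another together is theirs. A gap representing delay is studied in [4], and delay in a related degrade-and-fire model in [5]. Here the signalling and responding arcs coincide, the oscillators differ, and we optimize the swing over all populations.

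**Cluster states and delay.** Splitting cluster stability into internal and relative motions is classical [6], and Lemma 1 is a version of it for (3). Delay-induced synchronization of inhibitory pulse-coupled oscillators appears in [7]. Orosz, Moehlis and Ashwin [8] obtain prescribed stable cluster states by designing the coupling function. Proposition 4 keeps the coupling law fixed and chooses the job mix. We know of no earlier counterpart to the constants $2\tau$ and $N/2$.

## 6. A numerical example

The following values are evaluated from Proposition 1 and involve no simulation. Take $T=4$ s, $\tau=3$ ms, $\theta=2$ ms and $\varepsilon=0.1$, with $N$ any multiple of ten.

| Cohort | Share | $a$ (ms at unit speed) | $b$ (ms) | $r_c$ |
|---|---|---|---|---|
| $O$ | 30% | 1883.89 | 1996 | $96/97$ |
| $I$ | 30% | 1876.29 | 2004 | $93/94$ |
| $A$ | 40% | 1919.94 | 2000 | $94/96$ |

The relative motions of the cohorts have multipliers $93/97$ and $675/752$. The unthrottled periods differ by about 1%, and the sign law has no attractive harmonic below order 667. Nevertheless the cap holds the load on alternating plateaus at $0.6N$ and $0.4N$, with frequency $0.25$ Hz.

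## 7. Discussion

**The fast limit is singular.** At $\tau=0$ the flow preserves the density $\pi(n)=\prod_{i=1}^nV(i)^{-1}$ on the torus of job positions. This is the product form familiar from queueing networks [13]. Indeed, velocities are constant between switches, and the fluxes on the two sides of a switching surface agree because $\pi(n)V(n)=\pi(n-1)$. Hence no periodic orbit is attracting when $N\ge2$. At positive delay, the locks of Proposition 1 contract at a rate independent of $\tau$. What shrinks with $\tau$ is the neighbourhood in which we guarantee that contraction.

**Limits.** The constructions need parameters tuned to within $O(\tau)$, and they rely on sharp edges and a pure delay. They do not cover power ramps or sensor filters slower than the dead time. The full size of the basins remains open, as do upper bounds for aperiodic motion and for periodic states with an edge exactly at an echo.

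**Falsifiability.** The two-job experiment proposed in [1] tests pairwise repulsion, and a positive result is compatible with all the locks above. Proposition 1 gives a further test with seven jobs ($k=2$, $l=3$). When the fleet is launched on the timetable, a small gap between two replicas should shrink by the factor $r_c$ per iteration.

## 8. Conclusion

In the two-level model, shortening the dead time does not remove large locked swings. For attracting cluster locks of single-pulse jobs, it limits the sustained swing to half of the fleet's range, and no smaller constant holds for all throttles. The normalized variance of these locks must vanish with $\tau/T$ when the communication times agree to within $2\tau$, and no larger multiple of $\tau$ gives that guarantee.

## Appendix A. Stability of timetables

**Proof of Lemma 1.** Let the initial displacements be at most $\xi_0$ and the parameter errors at most $\xi$. Regard (4) as a recursion defining all later edges. Since each arc is shorter than $T-\tau$, an edge depends only on edges less than one period earlier. The constants below depend only on the speeds and the cyclic order.

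The sum in (4) is the same for all members of a cohort. The difference between two members' displacements is therefore multiplied by $r_c$ in each period, up to an error $O(\xi)$. With $r=\max_c r_c<1$, all such differences in period $i$ are $O(r^i\xi_0+\xi)$.

Choose one job in each cohort, and let $X^i$ be the vector of these jobs' displacements in period $i$. Each $\bar\delta_z$ is a convex combination within one cohort, so
$$X^{i+1}=\mathcal MX^i+O(r^i\xi_0+\xi).$$
Modulo constant vectors, $\mathcal M$ has spectral radius less than $1$. Hence, for some $\sigma\in(r,1)$, the distance from $X^i$ to the constants is $O(\sigma^i\xi_0+\xi)$. The same bound holds for $X^{i+1}-X^i$, because $\mathcal M-\mathrm{Id}$ annihilates constants.

Thus all displacements in periods $i,i+1,i+2$ differ by at most $C(\sigma^i\xi_0+\xi)$. Put $\kappa=1/(4C)$. If $\xi_0,\xi\le\kappa\mu$, this bound is at most $\mu/2$. The events produced by the recursion then have the order assumed in (4), so they are those of the actual solution.

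When $\xi=0$, the increments $X^{i+1}-X^i$ are summable, and all displacements converge exponentially to a common constant. Nearby initial states give small displacements in the first period, so the lock is attracting. ∎

**Weak throttling.** For the linear throttle, put $m_c=n_c/N$ and define
$$B_{cc'}=\sum_{\text{arcs }[s,e)\text{ of }W_c}\big(1_{W_{c'}}(s-\tau)-1_{W_{c'}}(e-\tau)\big),\qquad
(\mathcal Lx)_c=\sum_{c'}B_{cc'}m_{c'}(x_{c'}-x_c).$$

**Lemma 3.** *Suppose that $\sum_{c'}B_{cc'}m_{c'}>0$ for every $c$, that $0$ is a simple eigenvalue of $\mathcal L$, and that its other eigenvalues have negative real part. Then the hypotheses of Lemma 1 hold for $0<\varepsilon<\varepsilon_0$. Here $\varepsilon_0$ depends only on the cyclic order and, locally uniformly, on $(m_c)$.*

*Proof.* First,
$$\log r_c=-\varepsilon\sum_{c'}B_{cc'}m_{c'}+O(\varepsilon^2),$$
which is negative for small $\varepsilon$.

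At $\varepsilon=0$, the map $\mathcal M$ gives every edge of a cohort the displacement of that cohort's last edge in the previous period. This is a projection $\Pi$ onto the vectors having one value $x_c$ per cohort.

Start from such a vector. All displacements of cohort $c$ in the next period equal $x_c+O(\varepsilon)$. Since $\sum_z\Delta_z=v(e)-v(s)$, equation (4) reads
$$v(e)(\delta e-\delta s)=\sum_z\Delta_z(\bar\delta_z-\delta s).$$
The jumps due to cohort $c'$ sum to $\varepsilon m_{c'}\big(1_{W_{c'}}(s-\tau)-1_{W_{c'}}(e-\tau)\big)$. Adding over the arcs of $c$, the displacement of its last edge becomes $x_c+\varepsilon(\mathcal Lx)_c+O(\varepsilon^2)$.

Thus $\Pi\mathcal M'(0)|_{\operatorname{ran}\Pi}=\mathcal L$. By (2), all eigenvalues of $\mathcal M$ but one lie in the open unit disc for small $\varepsilon>0$. The remaining one is $1$, because constants are fixed. ∎

## Appendix B. The defect of a stable lock

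**Proof of Lemma 2(1).** Separate job $j$ from a replica by a small time gap. Near the lock, the speed is constant around their starts and around their ends. The two jobs do equal work, so the gap is multiplied by exactly $v(s_j)/v(e_j)$ in each iteration. Attraction forces $v(s_j)<v(e_j)$. Since $V$ is nonincreasing, $n(s_j-\tau)>n(e_j-\tau)$. ∎

**Proof of Lemma 2(2).** Choose time $0$ to be neither an edge nor an echo. Describe a nearby state by $(\zeta,y)$. Here $\zeta_j$ is the excess work, or excess communication time, remaining in the current phase of job $j$. The vector $y$ lists the displacements of the at most $2N$ individual edges in $(-\tau,0)$.

Since $V$ is linear, the jobs' contributions to the speed add, even where their edges coincide. The one-period map is therefore exactly linear near the lock. It is computed by processing events in order:

- At the start of job $j$, the edge has displacement $\zeta_j$, and $\zeta_j$ is then multiplied by $v(s_j)$.
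- At its end, $\zeta_j$ is divided by $v(e_j)$, and the result is the edge's displacement.
- At the echo of an individual edge with displacement $\delta$, the value $\zeta_i$ of each computing job changes by $\pm\varepsilon\delta/N$.

Time translates of the lock form a line of fixed points. An eigenvalue of modulus greater than $1$ would carry arbitrarily small perturbations a fixed distance from this line. Stability therefore puts the spectrum in the closed unit disc.

Without the third rule, the matrix would be
$$\begin{pmatrix}R&0\\ Z&0\end{pmatrix},\qquad R=\operatorname{diag}(r_j),\quad r_j=\frac{v(s_j)}{v(e_j)}.$$
Each row of $Z$ has one nonzero entry, bounded by $\gamma=1/(1-\varepsilon)$.

We claim that the third rule changes each matrix entry by $O_\varepsilon(1/N)$. Start from a coordinate unit vector, and let $p$ be the sum of $|\delta|$ over the echoes processed so far. Every current variable differs from its value without the third rule by at most $\gamma\varepsilon p/N$. So one more echo replaces $p$ by at most
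$$(1+\gamma\varepsilon/N)\,p+|\delta^0|,$$
where $\delta^0$ is the displacement without the third rule. There are $2N$ echoes, and $\sum|\delta^0|\le2\gamma$. Hence $p\le2\gamma e^{2\gamma\varepsilon}$, which proves the claim.

The correction thus has Frobenius norm $O_\varepsilon(1)$, while $\|Z\|_F=O_\varepsilon(N^{1/2})$. In the variables $(\zeta,N^{-1/4}y)$, the full matrix is $\operatorname{diag}(R,0)+E$ with $\|E\|_F=O_\varepsilon(N^{1/4})$. By (1),
$$\sum_j(r_j-1)_+^2=O_\varepsilon(N^{1/2}).$$
Finally, $\big(n(e_j-\tau)-n(s_j-\tau)\big)_+\le (N/\varepsilon)(r_j-1)_+$. Cauchy–Schwarz gives $\mathcal E=O_\varepsilon(N\cdot N^{1/2}\cdot N^{1/4})$. ∎

## Appendix C. Multipliers of the three-cohort lock

**Proof of Proposition 1.** Write $v_1>v_2>v_3>v_4$ for $V(k),V(l),V(2k),V(k+l)$. One period consists of the following edges.

| Edge | $s_O$ | $e_A$ | $s_I$ | $e_I$ | $s_A$ | $e_O$ |
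|---|---|---|---|---|---|---|
| Time | $-\theta$ | $0$ | $\theta$ | $\frac T2-\theta$ | $\frac T2$ | $\frac T2+\theta$ |
| Load after it | $k+l$ | $k$ | $2k$ | $k$ | $k+l$ | $l$ |
| Speed after its echo | $v_4$ | $v_1$ | $v_3$ | $v_1$ | $v_4$ | $v_2$ |

We have $\theta<\tau<2\theta$ and $2\theta+\tau<T/2$. In each group of three edges, the first echo falls between the second and third edges. The other two echoes follow the third edge and precede the next group. So this is a timetable, and
$$r_O=v_2/v_1,\qquad r_I=v_4/v_3,\qquad r_A=v_3/v_2$$
are all less than $1$.

Let $x_O,x_I,x_A$ be the displacements of $s_O,s_I,e_A$, with primes denoting the next period. The map $\mathcal M$ factors through these three numbers, so its nonzero eigenvalues are those of $x\mapsto x'$. Equation (4) gives
$$\begin{aligned}
v_3x_I'&=v_4x_I+(v_1-v_4)x_A+(v_3-v_1)x_I,\\
v_1x_O'&=v_4x_O+(v_1-v_4)x_A+(v_3-v_1)x_I+(v_1-v_3)x_I',\\
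v_2x_A'&=v_3x_A+(v_1-v_3)x_I'+(v_4-v_1)x_A+(v_2-v_4)x_O'.
\end{aligned}$$
With $w=v_3+v_4-v_1$, these equations imply
$$\begin{aligned}
v_1(x_O'-x_I')&=v_4(x_O-x_I),\\
v_3(x_A-x_I')&=w\,(x_A-x_I),\\
v_2(x_A'-x_I')&=w\,(x_A-x_I')+(v_2-v_4)(x_O'-x_I').
\end{aligned}$$
Modulo constants, the map is therefore triangular, with eigenvalues
$$\frac{v_4}{v_1}\qquad\text{and}\qquad\frac{w^2}{v_2v_3}.$$
From $v_3<v_1\le3v_4$ and $v_3>v_4$ we get $|w|<v_4$. Both eigenvalues lie in $[0,1)$, so Lemma 1 applies.

The communication times are $T/2-2\theta$, $T/2+2\theta$ and $T/2$, giving $\beta=4\theta$. The load has plateaus at $2k$ and at $l$, each of length $T/2-2\theta>\tau$. These give the bounds on $S$ and $\operatorname{Var}n$.

For the linear throttle, the last inequality in (5) is equivalent to $\varepsilon(2k+3l)\le4k+2l$, which follows from $l<2k$. For the proportional cap, $v_1/v_4\le(k+l)/k<3$, and $n_{\rm cap}<l$ gives the strict inequalities. ∎

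## Appendix D. The two upper bounds

For a noninteger level $L$, let $\nu(L)$ count the jobs with
$$n(s_j-\tau)<L<n(e_j-\tau).$$
Then $\mathcal E=\int\nu(L)\,dL$. All levels $L$ below are noninteger, and time integrals are over one period.

**Proof of Proposition 2.** The compute durations $T-b_j$ lie in $[d,d+\beta]$ for some $0<d<T$. Put $\ell=\tau+\beta$ and
$$L_-(t)=\max_{[t-\ell,\,t]}n,\qquad L_+(t)=\min_{[t+d-\ell,\,t+d]}n .$$

*Step 1: $L_+(t)-L_-(t)\le2\sqrt{\mathcal E}$ for every $t$.* Suppose $L_-<L<L_+$. Let $t_1$ be the first time after $t$ at which $n>L$, and let $t_2+d$ be the first time after $t+d$ at which $n<L$. Both occur within less than a period, and
$$n<L\ \text{ on }[t-\ell,t_1),\qquad n>L\ \text{ on }[t+d-\ell,t_2+d). \tag{6}$$

Suppose first that $t_2>t_1+\beta-\tau$. A job starting at $s\in(t,t_1]$ has $s-\tau$ in the first interval of (6). Its end satisfies
$$t+d-\tau<e-\tau\le t_1+d+\beta-\tau<t_2+d,$$
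so it is counted by $\nu(L)$. There are at least $n(t_1)-n(t)>L-L_-$ such jobs.

Otherwise $t_2\le t_1+\beta-\tau\le t_1+\tau$. A job ending at $e\in(t+d,t_2+d]$ has $e-\tau$ in the second interval of (6). Its start satisfies
$$t-\ell<s-\tau\le t_2-\tau\le t_1 .$$
The equality $s-\tau=t_1$ would put an edge at an echo, so this job is counted by $\nu(L)$. There are more than $L_+-L$ such jobs.

In both cases $\nu(L)\ge\min\{L-L_-,L_+-L\}$. Integration gives $\mathcal E\ge(L_+-L_-)^2/4$.

*Step 2: the load is nearly $d$-periodic.* Let $D(t)=n(t+d)-n(t)$. By Step 1,
$$D(t)\le2\sqrt{\mathcal E}+\big[n(t+d)-L_+(t)\big]+\big[L_-(t)-n(t)\big].$$
The first bracket is at most the number of starts in $(t+d-\ell,t+d]$. The second is at most the number of ends in $(t-\ell,t]$. Each of these counts has integral $\ell N$. Since $\int D=0$,
$$\int|D|=2\int D_+\le4T\sqrt{\mathcal E}+4\ell N. \tag{7}$$

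*Step 3: the variance.* Let $n^0$ be the load obtained by keeping the starts and shortening every compute arc to length $d$. Then $\int|n-n^0|\le\beta N$.

Let $F(t)$ be the cumulative number of starts minus $Nt/T$. This function is periodic with oscillation at most $N$. Choose its additive constant so that $|F|\le N/2$. With bars denoting time means, $n^0(t)-\bar n^0=F(t)-F(t-d)$. Hence
$$T\operatorname{Var}n=\int n\,(n^0-\bar n^0)+\int(n-\bar n)(n-n^0)
\le-\int FD+\beta N^2 .$$
By (7), the right side is at most $2TN\sqrt{\mathcal E}+(2\ell+\beta)N^2$. Finally, $2\ell+\beta=2\tau+3\beta\le8\tau$. ∎

**Proof of Proposition 3.** Assume $S>0$, and write $S=L_+-L_-$, where now $L_+=\min_Jn$ and $L_-=\max_{J'}n$. Each level in $(L_-,L_+)$ is crossed a positive even number of times per period. Let $G$ be the set of those crossed exactly twice. Integrating the number of crossings over levels gives
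$$4S-2|G|\le\operatorname{TV}(n)\le2N. \tag{8}$$

For $L\in G$, the set $\{n>L\}$ is a single arc $[t_1(L),t_2(L))$. It contains $J$ and its complement contains $J'$, so both are longer than $\tau$. In particular, $n(t_2+\tau)<L$.

The count $\nu(L)$ is at least the number of ends minus the number of starts in $[t_1+\tau,t_2+\tau)$. The endpoints of this arc are echoes, hence not edges. Therefore
$$\nu(L)\ge n(t_1+\tau)-n(t_2+\tau)>n\big(t_1(L)+\tau\big)-L. \tag{9}$$

Partition the circle into $\lceil T/\tau\rceil\le2T/\tau$ arcs of length at most $\tau$. Let $G_i$ consist of the levels in $G$ whose up-crossing $t_1(L)$ lies in the $i$th arc.

Take $L<L'$ in $G_i$. Since $n<L$ on $[t_1(L)-\tau,t_1(L))$, we have $t_1(L')\in[t_1(L),t_1(L)+\tau]$. The load stays above $L'$ for longer than $\tau$ after $t_1(L')$, so $n(t_1(L)+\tau)>L'$. By (9),
$$\nu(L)\ge\sup G_i-L\ge|G_i\cap(L,\infty)|.$$
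Integrating and applying Cauchy–Schwarz gives
$$\mathcal E\ge\frac12\sum_i|G_i|^2\ge\frac{\tau}{4T}|G|^2 .$$
Together with (8), this proves the proposition. ∎

## Appendix E. Construction of prescribed waveforms

**Proof of Proposition 4.**

*Step 1: layers.* Shift time so that $g(0)=0$. Fix a large integer $Q$, and put $h=1/(2Q)$ in case (a) and $h=1/Q$ in case (b).

Define a step function on $[0,T]$ that starts at $0$ and jumps to each new multiple of $h$ when $g$ reaches it. It is nonnegative, ends at $0$, and stays within $h$ of $g$. Each jump uses variation at least $h$, so there are at most $Q$ upward jumps. Move a jump at $T$, if there is one, slightly earlier. Add short disjoint bumps of height $h$, away from the jumps, until there are exactly $Q$ upward jumps.

Matching upward and downward jumps like parentheses gives
$$\sup\Big|g-h\sum_{j=1}^Q1_{J_j}\Big|=O(1/Q),\qquad J_j=[u_j,w_j),\quad u_1<\dots<u_Q. \tag{10}$$
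Any two of the $J_j$ are nested or disjoint, and their endpoints are distinct points of $(0,T)$. Each $J_j$ will be carried by a cohort $M_j$. Write $P_j$ for the set of cohorts $M_i$ with $J_i\supsetneq J_j$.

*Step 2: the timetable for (a).* Fix $0<p<q<u_1$ and put $\theta=2\tau/3$. We use a core $O,I,A$, the cohorts $M_j$, and relay cohorts $R_j$. For $j\ge2$, the endpoint immediately preceding $u_j$ is either $u_{j-1}$ or some $w_i$. The table gives the windows and lists the cohorts computing one dead time before each edge.

| Cohort | Window $[s,e)$ | Computing at $s-\tau$ | Computing at $e-\tau$ |
|---|---|---|---|
| $O$ | $[p-\theta,\,q+\theta)$ | $A$ | $O$ |
| $I$ | $[p+\theta,\,q-\theta)$ | $O,A$ | $O,I$ |
| $A$ | $[q,\,p+T)$ | $O,I$ | $A$ |
| $M_j$ | $[u_j-\theta,\,w_j)$ | $A,P_j,R_j$ | $A,P_j,M_j$ |
| $R_1$ | $[q+2\theta,\,u_1)$ | $A,O$ | $A,R_1$ |
| $R_j$, after $u_{j-1}$ | $[u_{j-1}+\theta,\,u_j)$ | $A,P_j,R_{j-1}$ | $A,P_j,R_j$ |
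| $R_j$, after $w_i$ | $[w_i+\theta,\,u_j)$ | $A,P_j,M_i$ | $A,P_j,R_j$ |

Take $\tau_0$ small compared with the distances between the points $0,p,q,u_j,w_j,T$. Edges near any one of these points differ by integer multiples of $\theta$, whereas $\tau=3\theta/2$. For $\tau<\tau_0$ we therefore have a timetable with margin $\tau/3$, whose cyclic order does not depend on $\tau$. All its phases are longer than a fixed $\rho>0$.

*Step 3: stability.* Call the cohorts that appear in the third column but not in the fourth the *holders* of that row's cohort. The table gives $B_{cc}=-1$, $B_{cc'}=1$ when $c'$ holds $c$, and $B_{cc'}=0$ otherwise. Each cohort outside the core has exactly one holder. That holder is either $O$ or a non-core cohort that starts earlier.

Choose shares with
$$m_O=m_I<m_A<2m_O .$$
Choose the other shares below $m_O$ and strictly decreasing in order of start time. This can be done with all $2Q+3$ shares within a factor $1+1/Q$ of one another and summing to $1$. Each cohort is then smaller than its holders combined, so $\sum_{c'}B_{cc'}m_{c'}>0$.

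List the core first and the other cohorts by start time. Then $\mathcal L$ is block triangular. Its core block has eigenvalues
$$0,\qquad -m_A,\qquad -(m_A+m_O+m_I).$$
Every other diagonal entry is minus the share of a holder. Lemma 3 now gives an $\varepsilon_0$ independent of $\tau$. For large $N$, choose integer sizes whose shares are close to the chosen ones. The strict inequalities and $\varepsilon_0$ persist.

*Step 4: the profile.* Each $M_j$ has share $h(1+O(1/Q))$. At any time, at most one $M_j$ has $1_{W_{M_j}}\ne1_{J_j}$, and at most one relay is computing. The core contributes $O(1/Q)$. By (10), $\sup|n/N-g|=O(1/Q)$. Taking $Q$ large proves (a).

*Step 5: case (b).* Omit the relays. For each $j$, choose $0<p_j<u_j$ with no endpoint in $[p_j,u_j)$. Repeat the core pattern with $(p,q)=(p_j,u_j)$:
$$W_O=\bigcup_j[p_j-\theta,u_j+\theta),\qquad W_I=\bigcup_j[p_j+\theta,u_j-\theta),\qquad W_A=\Big(\bigcup_j[p_j,u_j)\Big)^{c}.$$
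Give $M_j$ the window $[u_j+2\theta,w_j)$. As in Step 2, for small $\tau$ this is a timetable whose cyclic order is independent of $\tau$.

In repetition $j$, the cohorts computing one dead time before each core edge are those in the table, together with $P_j$. Each core cohort has one start and one end in that repetition, so the contributions of $P_j$ cancel in $B$. The core rows of $B$ are therefore $Q$ times their former values.

The cohorts computing one dead time before the start of $M_j$ are $A,P_j,O$. Before its end they are $A,P_j,M_j$. Its only holder is thus $O$.

Choose the $Q+3$ shares as in Step 3. The same triangular argument verifies the hypotheses of Lemma 3. Each $M_j$ again has share $h(1+O(1/Q))$, and the core has total share $O(1/Q)$. Step 4 completes the proof. ∎

## References

1. B. Le Roux Tardif. Do co-located AI training jobs synchronize? Load-dependent throttling as a coupling mechanism for phase-locking behind a shared power cap. arXiv:2607.19638, 2026.
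2. B. Le Roux Tardif. Anonymous sharing is pairwise phase-blind. arXiv:2607.28377, 2026.
3. T. Young, B. Fernandez, R. Buckalew, G. Moses and E. Boczko. Clustering in cell cycle dynamics with general response/signaling feedback. *J. Theor. Biol.* 292 (2012), 103–115.
4. X. Gong, R. Buckalew, T. Young and E. Boczko. Cell cycle dynamics in a response/signalling feedback system with a gap. *J. Biol. Dyn.* 8 (2014), 79–98.
5. B. Fernandez and M. Tanzi. Feedback-delay dependence of the stability of cluster periodic orbits in populations of degrade-and-fire oscillators with common activator. arXiv:2405.07752, 2024.
6. K. Okuda. Variety and generality of clustering in globally coupled oscillators. *Physica D* 63 (1993), 424–436.
7. U. Ernst, K. Pawelzik and T. Geisel. Synchronization induced by temporal delays in pulse-coupled oscillators. *Phys. Rev. Lett.* 74 (1995), 1570–1573.
8. G. Orosz, J. Moehlis and P. Ashwin. Designing the dynamics of globally coupled oscillators. *Prog. Theor. Phys.* 122 (2009), 611–630.
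9. J. Zhu, Y. Tian and Y. Xu. Phase-coordinated model predictive control for AI training power smoothing. arXiv:2610.36441, 2026.
10. Z. A. Alexakis, L. Zhou, S. G. Krishnan and C. Konstantinou. Rented oscillations: multi-tenant data center workload synchronization attacks and mitigation. arXiv:2611.23666, 2026.
11. W. Kahan. Spectra of nearly Hermitian matrices. *Proc. Amer. Math. Soc.* 48 (1975), 11–17.
12. T. Kato. *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
13. F. Baskett, K. M. Chandy, R. R. Muntz and F. G. Palacios. Open, closed, and mixed networks of queues with different classes of customers. *J. ACM* 22 (1975), 248–260.
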